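# Damped Truncation for Importance Sampling: Dimension-Free Minimax Rates for Analytic Outputs of Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) allows a simulation run under a nominal input distribution to be reused for a target distribution. Its standard error bounds, with or without truncation of the likelihood ratio (LR), grow exponentially in the number of inputs. We remove this growth for light-tailed independent inputs and outputs that are bounded and holomorphic on a product of strips of polynomially growing widths. Our estimator uses explicit signed weights that generalize the truncated LR, and it has exponential concentration.

For i.i.d. nonatomic inputs with an exponential moment, one of which may enter the output without any smoothness, the minimax error exponent, uniformly in the dimension, is $\min\{m/(2m+q),\,1-1/\alpha^*\}$. Here $m$ is the order of the first input moment that changes, $q$ is the summability exponent of the reciprocal strip widths, and $\alpha^*>1$ is the critical moment order of the LR of a *single* input. When the widths grow polynomially, nonnegative weights computed from the inputs cannot beat a power of $1/\ln n$. Neither can any estimator if only finitely many derivatives are bounded.

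As an application, $n$ geometric Brownian paths with volatility $\sigma_0$ price any bounded measurable payoff of the arithmetic average at volatility $\sigma$ with error $O(n^{-\gamma})$. This holds for every $\gamma<\min\{1/3,\sigma_0^2/\sigma^2\}$, uniformly in the number of equally spaced monitoring dates.

## 1. Introduction

Importance sampling (IS) turns replications generated under a nominal distribution $\mathbb P$ into an estimate of expected performance under a target distribution $\mathbb Q$. It rests on the identity
$$\bar h=\int h\,d\mathbb Q=\int h\,l\,d\mathbb P,$$
where $h$ is the output function and $l=d\mathbb Q/d\mathbb P$ is the likelihood ratio (LR). We consider data reuse, so $\mathbb P$ is fixed and $h$ is known only at $n$ inputs already drawn from it.

A heavy-tailed LR can be replaced by $\min\{l,\tau\}$, which gives the truncated LR (TruLR) estimator. For bounded $h$ and $\alpha\in(1,2]$, Liang et al. (2025), refining Papini et al. (2019), choose the boundary $\tau$ so that with probability at least $1-\delta$ the error is at most a constant times
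$$\|h\|_\infty\, I_\alpha(\mathbb Q\|\mathbb P)^{1/\alpha}\left(\frac{\ln(2/\delta)}{n}\right)^{1-1/\alpha},\qquad I_\alpha(\mathbb Q\|\mathbb P)=\int l^\alpha\,d\mathbb P. \tag{1}$$

The divergence $I_\alpha$ is multiplicative over independent inputs. If a replication uses $d$ variates whose common distribution changes, (1) is exponential in $d$. In the limit the two measures are mutually singular (Kakutani 1948), and there is no LR to truncate. Two examples show how easily this happens.

**Example 1 (Recalibrated volatility).** Liang et al. (2025) reuse paths with $M$ monitoring dates to price Asian options after recalibration. In one of their settings the volatility doubles and $\alpha=1.2$. Then $I_\alpha^{1/\alpha}n^{-(1-1/\alpha)}<1$ requires $n>4.9^M$, which is about $10^9$ for their 13 dates. Yet the price has a limit as the monitoring becomes finer.

**Example 2 (Noise level of a dynamic model).** Let $Z_j=Y_j+M^{-1}\sum_{i<j}b(Z_i)$ be an Euler scheme driven by a Brownian path $Y_1,\dots,Y_M$, with output $\phi(Z_M)$. The functions $b$ and $\phi$ are unknown to the analyst, who wants the mean output at another noise level. Refining the time step improves the simulation but makes (1) exponentially worse.

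In both examples the LR is dominated by fine details of the path, which affect the output little. We measure this by how far each input can be moved into the complex plane while the output stays bounded. An obvious remedy is to omit the less important inputs from the LR. We show that this converges at best logarithmically, as does every other nonnegative reweighting based on the inputs.

Our method starts from the formula
$$\min\{l,\tau\}=\frac1{2\pi i}\int_{\operatorname{Re}z=c}\frac{l^z\,\tau^{1-z}}{z(1-z)}\,dz,\qquad 0<c<1, \tag{2}$$
obtained by closing the contour to the right if $l\le\tau$ and to the left otherwise. The power $l^z$ factors over the inputs. We damp each factor according to the importance of its input, leaving it unchanged at $z=1$, and insert the product in (2).

The starting point and nearest earlier result is the bound (1). For $\alpha<2$, it is the undamped case of Theorem 1, up to the constant. Our contributions are as follows.

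- For independent inputs and bounded holomorphic outputs, we prove (1) with $I_\alpha$ replaced by a damped divergence. For i.i.d. inputs with an exponential moment and a finite divergence, and polynomially growing strip widths, this quantity is bounded in $d$ for suitable $\alpha$ (Theorem 1 and Corollary 1).
- For such inputs, if they are nonatomic and one of them enters the output arbitrarily, we determine the dimension-free minimax exponent for every nondecreasing sequence of widths. For power-law widths in the regime where the dimension sets the exponent, we also find the subpolynomial factor, $\exp(\Theta(\sqrt{\ln n}))$ (Theorem 2).
- For polynomially growing widths, we show that a polynomial rate is out of reach for nonnegative input-based weights, and for all estimators under finite smoothness (Propositions 1 and 2).
- We obtain polynomial rates across Brownian volatilities, uniformly in the time step, for holomorphic path functionals and for all bounded measurable Asian payoffs (Theorems 3 and 4).

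Section 2 discusses related work. Section 3 sets up the problem and gives the logarithmic lower bounds. Section 4 develops the estimator and proves its optimality. Section 5 treats changes of volatility, and Section 6 concludes. Lemmas and propositions are proved in the appendices.

## 2. Literature Review

Reuse of simulation output through LRs is known as green simulation (Feng and Staum 2017). Truncation was analyzed by Ionides (2008). Concentration bounds for truncated or shrunken weights appear in Papini et al. (2019), Metelli et al. (2021) and Liang et al. (2025), and a minimax lower bound in Metelli et al. (2025). Pareto smoothing (Vehtari et al. 2024) and entropy calibration of simulated paths (Avellaneda et al. 2001) also use nonnegative weights.

The cost of classical IS is exponential in the Kullback–Leibler divergence (Chatterjee and Diaconis 2018). Agapiou et al. (2017) relate it to absolute continuity in the infinite-dimensional limit, and González et al. (2026) give bounds polynomial in the dimension for certain Bayesian models. In our i.i.d. setting the Kullback–Leibler divergence grows linearly in $d$ and absolute continuity fails in the limit.

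Decaying importance of the inputs explains the success of high-dimensional quadrature (Caflisch et al. 1997, Sloan and Woźniakowski 1998). Holomorphy on growing complex domains is a standard way to express it (Cohen et al. 2011, Dũng et al. 2023). Pan et al. (2026) obtain dimension-independent rates by combining IS with quasi-Monte Carlo. These methods choose where to evaluate the integrand, which data reuse does not allow.

Signed weights built from low-order terms of a product LR are known for outputs with only low-order interactions (Swaminathan et al. 2017, Cortez-Rodriguez et al. 2023). Kalavasis et al. (2024) prove transfer inequalities for polynomials without bounded density ratios. Our outputs may have interactions of all orders.

More generally, estimation of a linear functional over a convex class is governed by a modulus of continuity (Donoho 1994; see also Hirshberg and Wager 2021). Mou et al. (2023) prove a lower bound of this type without overlap and attain it on Hilbert balls. Our class is a ball in a supremum norm. The work here is to evaluate its modulus uniformly in $d$ and to construct weights that attain it.

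Several tools are borrowed. Formula (2) is familiar from transform methods for option pricing (Lewis 2001). Bounding an analytic family in different norms on two lines is the method of Stein (1956). Lemma 2 is in the spirit of Bohr's (1914) inequality. Lemma 4 combines Le Cam's two-point method with random integrands, as in Bakhvalov (1959).

## 3. The Reuse Problem with Many Inputs

Let $\mathbf X=(X_0,X_1,\dots,X_d)$ have independent components. The inputs $X_1,\dots,X_d$ are real. The component $X_0$ takes values in any measurable space and collects the inputs in which no smoothness is assumed. Write
$$\mathbb P=\bigotimes_{k=0}^dP_k,\qquad \mathbb Q=\bigotimes_{k=0}^dQ_k,\qquad l_k=\frac{dQ_k}{dP_k},$$
where $Q_k\ll P_k$ and both are known. We observe i.i.d. $\tilde{\mathbf X}_1,\dots,\tilde{\mathbf X}_n\sim\mathbb P$ and the real outputs $h(\tilde{\mathbf X}_i)$.

We write $Pf$ for $\int f\,dP$ and put
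$$N=n/\ln(2/\delta),\qquad \delta\in(0,1).$$
The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $\delta$ or the number of inputs.

**Definition 1 (Strip norm).** Let $\mathbf R=(R_k)_{k\ge1}$ be positive widths and let $h$ be measurable. Suppose that, for every $x_0$, the function $h(x_0,\cdot)$ extends holomorphically to
$$\{\zeta\in\mathbb C^d:|\operatorname{Im}\zeta_k|<R_k,\ k=1,\dots,d\}.$$
Then $\|h\|_{\mathbf R}$ is the supremum of $|h(x_0,\zeta)|$ over $x_0$ and this set. Otherwise $\|h\|_{\mathbf R}=\infty$.

A large $R_k$ means that input $k$ has a weak effect. For $d=0$ we recover arbitrary bounded outputs. Most of our results concern the following case.

**Assumption 1.** For $k\ge1$, $P_k=P$ and $Q_k=Q\ne P$. The moment generating function of $P$ is finite near zero, and
$$\alpha^*=\sup\{\alpha:I_\alpha(Q\|P)<\infty\}>1.$$

By Hölder's inequality, for each $\alpha\in(1,\alpha^*)$ there is $b>0$ with
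$$\int(1+l_1^\alpha)\,e^{2b|x|}\,dP<\infty. \tag{3}$$
Thus $Q$ also has an exponential moment, and both laws are determined by their moments. Under Assumption 1 we let $m$ be the least order at which the moments of $P$ and $Q$ differ. A change of mean has $m=1$, and a change of variance at fixed mean has $m=2$.

Our lower bounds use the following test functions (proof in Appendix A).

**Lemma 1.** *Under Assumption 1 there are $B,R_*\ge1$ with the following property. For every $R\ge R_*$ there is a function $\psi_R$ that is real on $\mathbb R$, holomorphic and bounded by $BR^m$ on $\{|\operatorname{Im}\zeta|<R\}$, and satisfies*
$$P\psi_R=0,\quad Q\psi_R=1,\quad \max\{P\psi_R^2,Q\psi_R^2\}\le B^2,\quad |\psi_R(x)|\le B(1+|x|^m)\ \ (x\in\mathbb R).$$

If $K\le d$ and $R\ge\max\{R_*,R_1,\dots,R_K\}$, independence shows that
$$f_{R,K}(\mathbf x)=\frac1{BR^mK}\sum_{k=1}^K\psi_R(x_k)$$
satisfies
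$$\|f_{R,K}\|_{\mathbf R}\le1,\qquad \mathbb Qf_{R,K}=\frac1{BR^m},\qquad \mathbb Pf_{R,K}^2\le\frac1{KR^{2m}}. \tag{4}$$

**Proposition 1 (Nonnegative weights).** *Let Assumption 1 hold and let $R_k\le rk^\beta$ for some $r,\beta>0$. There are $c,C$ such that the following holds for $n\ge2$ and $d\ge K_n=\lceil C(\ln n)^{2m+1}\rceil$. For any nonnegative weights $w_1,\dots,w_n$ computed from $\tilde{\mathbf X}_1,\dots,\tilde{\mathbf X}_n$, some $h$ with $\|h\|_{\mathbf R}\le1$ has*
$$\Pr\Big(\Big|\sum_{i=1}^nw_ih(\tilde{\mathbf X}_i)-\bar h\Big|\ge cK_n^{-m\beta}\Big)\ge\frac38.$$
*If $\int e^{b|x|^m}dP<\infty$ for some $b>0$, one can take $K_n=\lceil C\ln n\rceil$.*

This covers the LR of any subset of the inputs, whether truncated, self-normalized or Pareto smoothed. For a change of Gaussian variance with $R_k=\sqrt k$, the lower bound is $c/\ln n$.

To compare analyticity with finite smoothness, define, for $h$ of class $C^j$ in $x_1,\dots,x_d$,
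$$\|h\|_{\mathbf R,j}=\max_{0\le i\le j}\ \sup_{\mathbf x,\ |v_k|\le R_k}\frac1{i!}\left|\Big(\sum_{k=1}^dv_k\partial_k\Big)^ih(\mathbf x)\right|,$$
with real $v_k$. Cauchy's estimate gives $\|h\|_{\mathbf R,j}\le\|h\|_{\mathbf R}$.

**Proposition 2 (Finite smoothness).** *In the setting of Proposition 1, fix an integer $j\ge1$. There is $c_j>0$ such that, for every estimator $\hat h$, some $h$ with $\|h\|_{\mathbf R,j}\le1$ has*
$$\Pr\big(|\hat h-\bar h|\ge c_jK_n^{-jm\beta}\big)\ge\frac38.$$

Both propositions are proved in Appendix B.

## 4. Damped Truncation of the Likelihood Ratio

The method rests on the following inequality (proof in Appendix C).

**Lemma 2.** *Let $R>0$ and let $m\ge1$ be an integer. Let $P$ be a probability measure and $\nu$ a finite complex measure on $\mathbb R$ such that*
$$2\int|x|^me^{2|x|/R}\,d|\nu|\le R^m\int e^{-2|x|/R}\,dP,\qquad \int x^j\,d\nu=0\quad(0\le j<m).$$
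*Then every bounded holomorphic $f$ on $\{|\operatorname{Im}\zeta|<R\}$ satisfies*
$$\Big|\int f\,d(P+\nu)\Big|\le\sup|f|.$$

The total variation of $\nu$ may be of order $R^m$, yet the constant in the conclusion is exactly one. We can therefore apply the lemma to any number of inputs without loss.

### 4.1. Concentration Inequality and Truncation Boundary

Assumption 1 is not needed until Corollary 1. Fix $\alpha\in(1,2)$ and an integer $m\ge1$. Assume that $I_k=I_\alpha(Q_k\|P_k)$ is finite for all $k$, and put
$$\lambda=\frac{2-\alpha}{\alpha-1},\qquad\text{so that}\qquad 1-\frac1\alpha=\frac1{2+\lambda}.$$

Call an input $k\ge1$ *eligible* if $\int(1+l_k^\alpha)|x|^{2m}dP_k<\infty$ and the moments of $P_k$ and $Q_k$ of orders below $m$ agree. For such $k$, let $\{\pi_{k,j}\}_j$ be a real orthonormal basis in $L^2(P_k)$ of the polynomials of degree below $m$. For $\alpha/2\le\operatorname{Re}z\le\alpha$, with $0^z=0$, define
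$$g_{k,z}=l_k^z-\sum_j\pi_{k,j}\int l_k^z\,\pi_{k,j}\,dP_k.$$
Since the low moments agree, $g_{k,1}=l_k-1$ almost everywhere.

**Definition 2 (Admissible damping).** A set $D$ of eligible inputs and numbers $\rho_k\ge1$, $k\in D$, form an admissible damping for $\mathbf R$ if
$$2\rho_k\sup_{\operatorname{Re}z=\alpha}\int|x|^me^{2|x|/R_k}|g_{k,z}|\,dP_k\le R_k^m\int e^{-2|x|/R_k}\,dP_k,\qquad k\in D. \tag{5}$$

Given such a damping, define the damped power and the damped divergence by
$$L_z(\mathbf x)=\prod_{k\notin D}l_k(x_k)^z\prod_{k\in D}\Big(1+\rho_k^{\frac{z-1}{\alpha-1}}g_{k,z}(x_k)\Big),\qquad J_\alpha=\prod_{k\notin D}I_k\prod_{k\in D}\big(1+I_k\rho_k^{-\lambda}\big).$$
Products over $k\notin D$ include $k=0$. In analogy with (2), let
$$w_\tau(\mathbf x)=\frac1{2\pi i}\int_{\operatorname{Re}z=\alpha/2}\frac{L_z(\mathbf x)\,\tau^{1-z}}{z(1-z)}\,dz,\qquad w'_\tau=\max\{-\tau,\min\{w_\tau,\tau\}\}. \tag{6}$$
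The integral is one-dimensional and converges absolutely. It is real because $L_{\bar z}=\overline{L_z}$. The *damped truncation estimator* is
$$\hat h_n^{\rm DT}=\frac1n\sum_{i=1}^nh(\tilde{\mathbf X}_i)\,w'_\tau(\tilde{\mathbf X}_i).$$
The same weights serve all outputs with finite strip norm. For $D=\emptyset$, this is exactly the TruLR estimator and $J_\alpha=I_\alpha(\mathbb Q\|\mathbb P)$.

The next lemma controls the bias and second moment (proof in Appendix D).

**Lemma 3.** *For an admissible damping, $\tau>0$ and $\|h\|_{\mathbf R}<\infty$,*
$$|\mathbb P(hw_\tau)-\bar h|\le\frac{\|h\|_{\mathbf R}\,J_\alpha\tau^{1-\alpha}}{2\sqrt{\alpha(\alpha-1)}},\qquad \mathbb Pw_\tau^2\le\frac{J_\alpha\tau^{2-\alpha}}{\alpha(2-\alpha)}.$$

**Theorem 1.** *Let the inputs be independent, let $\alpha\in(1,2)$ with every $I_k$ finite, and fix a damping admissible for $\mathbf R$. Choose $\tau=(NJ_\alpha)^{1/\alpha}$. Then every $h$ with $\|h\|_{\mathbf R}<\infty$ satisfies*
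$$\Pr\left(|\hat h_n^{\rm DT}-\bar h|\le C_\alpha\|h\|_{\mathbf R}\,J_\alpha^{1/\alpha}\Big(\frac{\ln(2/\delta)}n\Big)^{1-1/\alpha}\right)\ge1-\delta,$$
*where*
$$C_\alpha=\frac1{2\sqrt{\alpha(\alpha-1)}}+\frac1{4\alpha(2-\alpha)}+\sqrt{\frac2{\alpha(2-\alpha)}}+\frac13.$$

*Proof.* By scaling, assume $\|h\|_{\mathbf R}\le1$. The choice of $\tau$ gives
$$\varepsilon:=J_\alpha\tau^{1-\alpha}=\tau/N=J_\alpha^{1/\alpha}N^{-(1-1/\alpha)}.$$
Since $|w_\tau-w'_\tau|=(|w_\tau|-\tau)^+\le w_\tau^2/(4\tau)$, Lemma 3 yields
$$|\mathbb P(hw'_\tau)-\bar h|\le\Big(\frac1{2\sqrt{\alpha(\alpha-1)}}+\frac1{4\alpha(2-\alpha)}\Big)\varepsilon.$$
The summands of $\hat h_n^{\rm DT}$ are bounded by $\tau$ in absolute value and have second moment at most $\mathbb Pw_\tau^2$. By Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10), with probability at least $1-\delta$,
$$|\hat h_n^{\rm DT}-\mathbb P(hw'_\tau)|\le\sqrt{\frac{2\,\mathbb Pw_\tau^2}N}+\frac\tau{3N}\le\Big(\sqrt{\frac2{\alpha(2-\alpha)}}+\frac13\Big)\varepsilon.$$
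Adding the two bounds proves the claim. $\square$

For identically distributed inputs, the dimension is replaced by a sum that can converge.

**Corollary 1.** *Let Assumption 1 hold, let $1<\alpha<\min\{2,\alpha^*\}$, and suppose $I_0<\infty$. For any widths there is an admissible damping with*
$$J_\alpha\le I_0\exp(Cd_\alpha),\qquad d_\alpha=\sum_{k=1}^d\min\{1,R_k^{-m\lambda}\}.$$
*The constant depends only on $P$, $Q$ and $\alpha$. It is uniform over compact subsets of the stated range of $\alpha$.*

*Proof.* Fix $\bar\alpha\in[\alpha,\alpha^*)$ and take $b$ from (3) for $\bar\alpha$. On $\operatorname{Re}z=\alpha$ we have $|g_{k,z}(x)|\le l_1(x)^{\bar\alpha}+C(1+|x|^m)$. Hence $\int|x|^me^{b|x|}|g_{k,z}|\,dP\le G$ for some $G=G(P,Q,\bar\alpha)$. Set
$$c_0=\frac1{2G}\int e^{-b|x|}dP,\qquad \rho_k=c_0R_k^m,\qquad D=\big\{k:R_k\ge\max\{2/b,\,c_0^{-1/m}\}\big\}.$$
Then $\rho_k\ge1$ and (5) holds on $D$.

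A damped input contributes at most $I_1\min\{1,c_0^{-\lambda}R_k^{-m\lambda}\}$ to $\ln J_\alpha$. An undamped input $k\ge1$ contributes $\ln I_1$, and its term in $d_\alpha$ is bounded below because $R_k$ is bounded above. Summing gives the bound. The same $\bar\alpha$ serves all $\alpha$ in a compact subset of the range. $\square$

### 4.2. The Minimax Rate

We now compare with all estimators, including those that depend nonlinearly on the outputs. Define the dimension-free minimax error
$$e_n(\delta)=\sup_d\ \inf\Big\{\varepsilon:\ \text{some estimator }\hat h\text{ has }\sup_{\|h\|_{\mathbf R}\le1}\Pr(|\hat h-\bar h|>\varepsilon)\le\delta\Big\}.$$
Although outputs are observed exactly, the dependence on $X_0$ can imitate noise. This gives the following bound (proof in Appendix E).

**Lemma 4.** *Let $P_0$ be nonatomic, $\delta\le1/8$ and $N\ge1$. If, for some $d$, a real function $f$ has $\|f\|_{\mathbf R}\le1$ and $\mathbb Pf^2\le1/(100N)$, then $e_n(\delta)\ge|\mathbb Qf|/2$.*

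**Theorem 2.** *Let Assumption 1 hold with $P$ nonatomic and $(P_0,Q_0)=(P,Q)$. Let $R_1\le R_2\le\cdots$, and define*
$$q=\inf\Big\{s>0:\sum_kR_k^{-s}<\infty\Big\}\in[0,\infty],\qquad \kappa=\min\Big\{\frac m{2m+q},\ 1-\frac1{\alpha^*}\Big\}.$$

*(i) For every $\gamma\in(0,\kappa)$ there is $C$ such that $e_n(\delta)\le CN^{-\gamma}$ for all $n$ and $\delta$.*

*(ii) For every $\gamma>\kappa$ and $\delta\le1/8$, $\limsup_{n\to\infty}n^\gamma e_n(\delta)=\infty$.*

*(iii) Suppose that $0<q<\infty$, that $R_k/k^{1/q}$ is bounded above and away from zero, and that $m/(2m+q)<1-1/\alpha^*$. Then, for $\delta\le1/8$ and all sufficiently large $N$,*
$$N^{-\kappa}e^{c\sqrt{\ln N}}\le e_n(\delta)\le N^{-\kappa}e^{C\sqrt{\ln N}}.$$

*The upper bounds are attained by damped truncation.*

*Proof.* (i) Take $\alpha=1/(1-\gamma)$. Then $\alpha<\min\{2,\alpha^*\}$ and $m\lambda=m(1/\gamma-2)>q$. Thus $d_\alpha$ is bounded in $d$, and Theorem 1 and Corollary 1 apply.

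(ii) First suppose $\gamma>m/(2m+q)$. If $q=0$, apply Lemma 4 to the constant $f=(100N)^{-1/2}$.

If $q>0$, choose $s\in(0,q)$ with $\gamma>m/(2m+s)$. We have $R_K\le K^{1/s}$ for infinitely many $K$, since otherwise $q\le s$. For large such $K$, put $R=K^{1/s}$ and $n=\lfloor R^{2m+s}\ln(2/\delta)/100\rfloor$. By (4) and Lemma 4,
$$e_n(\delta)\ge\frac1{2BR^m}\ge cN^{-m/(2m+s)}.$$

In the remaining case, $\alpha^*<\infty$ and $\gamma>1-1/\alpha^*$. Choose $\alpha>\alpha^*$ with $\gamma>1-1/\alpha$. Then $P(l_1>t)\ge t^{-\alpha}$ along a sequence $t\to\infty$, since otherwise $l_1$ would have all moments below $\alpha$. Choose $E\subset\{l_1>t\}$ with $P(E)=t^{-\alpha}$ and let $f=\mathbf 1_E(x_0)$. Then $\mathbb Qf\ge t^{1-\alpha}$. With $n=\lfloor t^\alpha\ln(2/\delta)/100\rfloor$, Lemma 4 gives $e_n(\delta)\ge cN^{-(1-1/\alpha)}$.

(iii) For the upper bound, repeat (i) with $\gamma=\kappa-(\ln N)^{-1/2}$. For large $N$, $\alpha$ stays in a compact subset of $(1,\min\{2,\alpha^*\})$, and
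$$m\lambda/q-1=(m/q)(1/\gamma-1/\kappa)\ge c(\ln N)^{-1/2}.$$
Hence $d_\alpha\le C\sum_kk^{-m\lambda/q}\le C\sqrt{\ln N}$. Since $N^{-\gamma}=N^{-\kappa}e^{\sqrt{\ln N}}$, the upper bound follows.

For the lower bound, put $s=m/q$, so that $\kappa=s/(2s+1)$. Choose $r\ge R_*$ such that $R_k\le r2^{j/q}$ whenever $2^j\le k<2^{j+1}$. Let $B_1=Br^m$ and
$$\Psi_j(\mathbf x)=2^{-j}\sum_{2^j\le k<2^{j+1}}\psi_{r2^{j/q}}(x_k),\qquad j\ge1.$$
These functions are independent under both measures, and
$$\mathbb P\Psi_j=0,\qquad\mathbb Q\Psi_j=1,\qquad\mathbb P\Psi_j^2\le B_1^22^{-j},\qquad\|\Psi_j\|_{\mathbf R}\le B_12^{js}.$$

For positive integers $p$ and $\Lambda\ge2p^2$, let $\mathcal U$ be the family of $p$-element sets of positive integers with sum $\Lambda$. Subtracting $1,\dots,p$ from the ordered elements identifies $\mathcal U$ with the nondecreasing nonnegative integer $p$-tuples of sum $\Lambda'=\Lambda-p(p+1)/2\ge\Lambda/2$. Therefore
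$$|\mathcal U|\ge\frac1{p!}\binom{\Lambda'+p-1}{p-1}\ge\Big(\frac\Lambda{2p^2}\Big)^{p-1}. \tag{7}$$
With $d=2^{\Lambda+1}$, define
$$f=\frac{B_1^{-p}2^{-\Lambda s}}{|\mathcal U|}\sum_{u\in\mathcal U}\prod_{j\in u}\Psi_j.$$
The strip norm is submultiplicative, and the products for different $u$ are orthogonal under $\mathbb P$. Thus
$$\|f\|_{\mathbf R}\le1,\qquad\mathbb Qf=B_1^{-p}2^{-\Lambda s},\qquad\mathbb Pf^2\le2^{-\Lambda(2s+1)}/|\mathcal U|.$$

Now set
$$T=(2B_1)^{1/\kappa},\qquad p=\left\lfloor\sqrt{\frac{\ln N}{2T(2s+1)}}\right\rfloor,$$
and let $\Lambda$ be the least integer with $2^{\Lambda(2s+1)}T^{p-1}\ge100N$. Since $\Lambda\sim(\log_2N)/(2s+1)$, for large $N$ we have $\Lambda\ge(\ln N)/(2s+1)\ge2Tp^2$. By (7), $|\mathcal U|\ge T^{p-1}$, so $\mathbb Pf^2\le1/(100N)$. Minimality of $\Lambda$ gives
$$\mathbb Qf\ge B_1^{-p}\,2^{-s}\Big(\frac{T^{p-1}}{100N}\Big)^\kappa=\frac{2^{p-1-s}}{B_1}(100N)^{-\kappa}.$$
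Lemma 4 completes the proof. $\square$

In this model, a dimension-free polynomial rate exists if and only if $q<\infty$. The term $m/(2m+q)$ depends on the target only through $m$, however large the change is. The term $1-1/\alpha^*$ is the exponent for a single input. When it is the smaller of the two, arbitrarily many further inputs cost nothing in the exponent.

## 5. Reuse Across Volatilities

Normalize the horizon to one. Let $Y_j=\mu t_j+\sigma W(t_j)$, where $t_j=j/M$ and $W$ is a standard Brownian motion. The data are generated with parameters $(\mu_0,\sigma_0)$. The target has parameters $(\mu,\sigma)$, where $\sigma\ne\sigma_0$ and both are positive. Put
$$\kappa_W=\min\{1/3,\ \sigma_0^2/\sigma^2\},\qquad\mathcal T_r=\{\mathbf y\in\mathbb C^M:\max_j|\operatorname{Im}y_j|<r\}.$$

### 5.1. Holomorphic Path Functionals

**Theorem 3.** *Fix $r>0$, and consider real outputs $h(Y_1,\dots,Y_M)$ that have a holomorphic extension to $\mathcal T_r$ bounded by one.*

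*(i) For each $\gamma\in(0,\kappa_W)$, a damped truncation estimator has error at most $CN^{-\gamma}$ with probability at least $1-\delta$. The constant does not depend on $M$ or $h$.*

*(ii) Suppose the output may also depend measurably on an auxiliary input that is uniform on $[0,1]$ under both laws. Then (i) still holds. For $\delta\le1/8$ and $\gamma>\kappa_W$, no estimator has error $O(n^{-\gamma})$ with probability $1-\delta$ uniformly in $M$ and $h$.*

*Proof.* (i) We use Brownian bridge coordinates, with $X_0=Y_M$. Starting from $[0,M]$, split each integer interval $[a,b]$ of length at least two at $j=\lfloor(a+b)/2\rfloor$, and record
$$X_k=\frac1{s_k}\Big(Y_j-\frac{(b-j)Y_a+(j-a)Y_b}{b-a}\Big),\qquad s_k^2=\frac{(j-a)(b-j)}{M(b-a)}.$$
The coordinates $X_0,\dots,X_{M-1}$ are independent. For $k\ge1$ their laws are $P=\mathcal N(0,\sigma_0^2)$ and $Q=\mathcal N(0,\sigma^2)$, so $m=2$. A Gaussian integral shows that $I_0$ and $I_1$ are finite when $1-1/\alpha<\sigma_0^2/\sigma^2$.

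Generation $\ell\ge0$ has at most $2^\ell$ splits. Its intervals have length at most $\lceil M/2^\ell\rceil$, and this is at most $2M/2^\ell$ if any of them is split. Hence $s_k\le2^{-\ell/2}$. The path is recovered as
$$Y_j=t_jX_0+\sum_{k\ge1}s_kX_k\Delta_k(j),$$
where the tent functions $\Delta_k$ take values in $[0,1]$ and have disjoint supports within each generation.

Give the inputs of generation $\ell$ the width
$$R_k=\frac{r\,2^{\ell/2}}{(\ell+1)(\ell+2)}.$$
The product of these strips maps into $\mathcal T_r$, so $\|h\|_{\mathbf R}\le1$. For $\alpha=1/(1-\gamma)$ we have $\lambda>1$, so $\sum_kR_k^{-2\lambda}$ is bounded in $M$. Apply Theorem 1 and Corollary 1.

(ii) For the upper bound, include the auxiliary input in $X_0$. The proof of Lemma 4 applies to the present class if its cells are taken in the auxiliary input. We use two test functions.

First let $M=2^{\ell+1}$. On $\mathcal T_r$, the $K=2^\ell$ coordinates of generation $\ell$ satisfy $|\operatorname{Im}X_k|<R:=4r2^{\ell/2}$. For large $\ell$, the function $f_{R,K}$ of these coordinates belongs to the class. By (4), it has $\mathbb Qf\ge c2^{-\ell}$ and $\mathbb Pf^2\le C2^{-3\ell}$. This gives the lower bound $cN^{-1/3}$.

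Next let $f(\mathbf y)=\exp(-e^{(a-y_M)/r})$, which is bounded by one on $\mathcal T_r$. As $a\to\infty$,
$$\mathbb Pf^2\le\mathbb P(Y_M>a-3r\ln a)+e^{-2a^3}=e^{-(1+o(1))a^2/(2\sigma_0^2)},$$
$$\mathbb Qf\ge e^{-1}\mathbb Q(Y_M>a)=e^{-(1+o(1))a^2/(2\sigma^2)}.$$
This gives the lower bound $N^{-\sigma_0^2/\sigma^2-o(1)}$. $\square$

The factors in (6) have a closed form here. By symmetry of $l_1$,
$$g_{k,z}=l_1^z-(\sigma_0/\sigma)^z\big(1-z+z\sigma_0^2/\sigma^2\big)^{-1/2}.$$

Theorem 3(i) covers Example 2 when $b$ and $\phi$ are real on $\mathbb R$ and holomorphic on a strip, with $b'$ and $\phi$ bounded there. Indeed, for small $r$, the discrete Gronwall inequality gives $|\operatorname{Im}Z_j|\le re^{\sup|b'|}$ on $\mathcal T_r$, for every $M$.

### 5.2. Asian Options

Option payoffs have kinks and jumps, so Theorem 3 does not apply to them directly. It is enough, however, that the underlying statistic is holomorphic and has a sufficiently smooth target distribution. Let
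$$\Phi(\mathbf y)=\ln\Big(\frac1M\sum_{j=1}^Me^{y_j}\Big).$$
For $r\le1$ and $\mathbf y\in\mathcal T_r$, all summands lie in the convex sector $|\arg\zeta|<r$. Thus $\Phi$ is holomorphic on $\mathcal T_r$, with $|\operatorname{Im}\Phi|<r$. The following lemma supplies the smoothness of its distribution (proof in Appendix F).

**Lemma 5.** *There are $c_1,C>0$, depending only on $\mu$ and $\sigma$, such that $|\mathbb Qe^{i\omega\Phi}|\le Ce^{-c_1|\omega|}$ for all real $\omega$ and all $M$.*

Fix a smooth even function $\hat V$ with $\mathbf 1_{[-1/2,1/2]}\le\hat V\le\mathbf 1_{[-1,1]}$. Define
$$V(x)=\frac1{2\pi}\int\hat V(\omega)e^{i\omega x}d\omega,\qquad V_\Omega(x)=\Omega V(\Omega x).$$

**Theorem 4.** *Let $0<\gamma<\kappa_W$, $N\ge1$ and $\Omega=1+(4/c_1)\ln N$. There are damped truncation weights $w'_\tau$ such that every measurable $g:\mathbb R\to[-1,1]$ satisfies*
$$\Pr\left(\Big|\frac1n\sum_{i=1}^n(g*V_\Omega)(\tilde\Phi_i)\,w'_\tau(\tilde{\mathbf X}_i)-\mathbb Qg(\Phi)\Big|\le CN^{-\gamma}\right)\ge1-\delta.$$
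*Here $\tilde\Phi_i$ is the value of $\Phi$ on the $i$th nominal path. The constant does not depend on $M$ or $g$.*

*Proof.* Choose $\gamma'\in(\gamma,\kappa_W)$ and $r=\min\{1,c_1(\gamma'-\gamma)/4\}$. Two integrations by parts give $|V(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}/(1+|\zeta|^2)$. Hence $g*V_\Omega$ is entire, and $h=(g*V_\Omega)\circ\Phi$ satisfies
$$|h|\le Ce^{r\Omega}\le CN^{\gamma'-\gamma}\quad\text{on }\mathcal T_r.$$
Theorem 3(i), with exponent $\gamma'$, estimates $\mathbb Qh$ to within $CN^{-\gamma}$ with probability at least $1-\delta$.

It remains to bound the smoothing bias. By Lemma 5 and Fourier inversion, $\Phi$ has a density $\varphi$ under $\mathbb Q$, and
$$\|\varphi-\varphi*V_\Omega\|_\infty\le Ce^{-c_1\Omega/2}.$$
Since $|\Phi|\le|\mu|+\sigma\sup_{t\le1}|W(t)|$ and $\Omega\ge1$, we also have $\int|x|\,|\varphi-\varphi*V_\Omega|\,dx\le C$. Splitting the line at $|x|=e^{c_1\Omega/4}$ gives
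$$|\mathbb Qh-\mathbb Qg(\Phi)|\le\|\varphi-\varphi*V_\Omega\|_1\le Ce^{-c_1\Omega/4}\le C/N.\qquad\square$$

The target initial price, the strike and the discount factor can be absorbed into $g$, after scaling. Theorem 4 thus covers Asian puts and digital options when the initial price, drift and volatility all change. The calls of Example 1 follow by put–call parity, because the target mean of the arithmetic average is explicit. The estimator needs each nominal path and its average to have been stored. We do not claim that $\kappa_W$ is optimal for Asian payoffs alone.

## 6. Concluding Remarks

For bounded holomorphic outputs of light-tailed i.i.d. inputs, the rate of reuse is governed by the divergence of one input, the first moment that changes, and the decay in the importance of the inputs. Damped truncation attains the minimax exponent and retains exponential concentration. With polynomially growing widths, neither nonnegative weights nor finite smoothness can give a polynomial rate.

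These are results about rates. The constant $\exp(Cd_\alpha)$ can be large when many strips are narrow, and we have not tested the method numerically. The weights require lower bounds on the widths. Dependent inputs, barrier and lookback payoffs, and data-driven damping are not treated here.

## Appendices

### A. Proof of Lemma 1

Let $\phi_R(\zeta)=\big(2R\tanh(\zeta/(2R))\big)^m$. Since $|\tanh\zeta|\le1$ for $|\operatorname{Im}\zeta|\le\pi/4$, we have $|\phi_R|\le(2R)^m$ on the strip. For real $x$, $|\phi_R(x)|\le|x|^m$ and $\phi_R(x)\to x^m$ as $R\to\infty$. By dominated convergence,
$$Q\phi_R-P\phi_R\to\int x^m\,d(Q-P)\ne0.$$
For all large $R$, the function $\psi_R=(\phi_R-P\phi_R)/(Q\phi_R-P\phi_R)$ therefore has the stated properties, with $B$ independent of $R$. $\square$

### B. Proofs of Propositions 1 and 2

Put $K=K_n$, $R=\max\{r,R_*\}K^\beta$ and $a=1/(BR^m)$. Then $cK^{-m\beta}\le a\le1$. Let $S=K^{-1}\sum_{k=1}^K\psi_R(x_k)$, so that $f_{R,K}=aS$.

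For independent centered variables and $p\ge2$, symmetrization and Khintchine's inequality give $\|\sum_kZ_k\|_p\le2\sqrt p\,(\sum_k\|Z_k\|_p^2)^{1/2}$. The exponential moment of $P$ gives $\|\psi_R\|_{L^p(P)}\le Cp^m$. Thus
$$\|S\|_{L^p(\mathbb P)}\le Cp^{m+1/2}/\sqrt K.$$
Take $p=\ln(4n)$, and choose the constant in $K_n$ so large that this is at most $1/(4e)$ and $K\ge8B^2$. Markov's inequality gives $\mathbb P(S>1/4)\le1/(4n)$.

If $\int e^{b|x|^m}dP<\infty$, the variables $\psi_R(X_k)$ are subexponential uniformly in $R$. Bernstein's inequality then gives $\mathbb P(S>1/4)\le e^{-cK}$, so $K=\lceil C\ln n\rceil$ suffices. In either case the event
$$E=\{S(\tilde{\mathbf X}_i)\le1/4\text{ for all }i\}$$
has probability at least $3/4$.

*Proof of Proposition 1.* If $\sum_iw_i>2$, the error for $h\equiv1$ exceeds one. If $\sum_iw_i\le2$ and $E$ occurs, the estimate for $h=aS$ is at most $a/2$, whereas $\bar h=a$. One of these two events has probability at least $3/8$. $\square$

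*Proof of Proposition 2.* Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. By Cauchy's estimate, the $i$th derivative of $S$ in any direction with $|v_k|\le R_k$ is at most $i!/a$ in absolute value. By the chain rule, $h=c_j'a^j\chi(S)$ has $\|h\|_{\mathbf R,j}\le1$ for a suitable $c_j'>0$.

Chebyshev's inequality gives $\mathbb Q(S\ge1/2)\ge1-4B^2/K\ge1/2$, so $\bar h\ge c_j'a^j/2$. On $E$, the functions $h$ and $-h$ produce identical data. For one of them, any estimator errs by at least $c_j'a^j/2$ with probability at least $3/8$. $\square$

### C. Proof of Lemma 2

After multiplying $f$ by a complex constant, it suffices to show that $|f|\le1$ implies $\operatorname{Re}\int f\,d(P+\nu)\le1$. Let $u=1-f$ and $v=\operatorname{Re}u\ge0$.

Carathéodory's inequality (Duren 1983, Chapter 2) states that a holomorphic function with nonnegative real part on the disc of radius $R$ about $x$ satisfies
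$$|u^{(j)}(x)|\le2\,j!\,R^{-j}\operatorname{Re}u(x),\qquad j\ge1.$$
This applies at every real $x$. The case $j=1$ gives $|v'|\le2v/R$ on $\mathbb R$, so
$$v(0)e^{-2|x|/R}\le v(x)\le v(0)e^{2|x|/R}.$$
The case $j=m$ and Taylor's formula now give
$$\Big|u(x)-\sum_{j<m}\frac{u^{(j)}(0)}{j!}x^j\Big|\le2R^{-m}v(0)\,|x|^me^{2|x|/R}.$$
Since $\nu$ annihilates polynomials of degree below $m$, including constants,
$$\begin{aligned}\operatorname{Re}\int f\,d(P+\nu)&=1-\int v\,dP-\operatorname{Re}\int u\,d\nu\\&\le1-v(0)\Big(\int e^{-2|x|/R}dP-2R^{-m}\int|x|^me^{2|x|/R}d|\nu|\Big)\le1.\qquad\square\end{aligned}$$

### D. Proof of Lemma 3

For real $c\notin\{0,1\}$, the Cauchy–Schwarz inequality gives
$$\frac1{2\pi}\int_{\operatorname{Re}z=c}\frac{|dz|}{|z||1-z|}\le\frac1{2\sqrt{|c|\,|1-c|}}. \tag{8}$$

*Second moment.* Let $\operatorname{Re}z=\alpha/2$. Then $P_k|l_k^z|^2=I_k$. For $k\in D$, the function $g_{k,z}$ is an orthogonal projection of $l_k^z$ and has mean zero. Hence
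$$P_k\Big|1+\rho_k^{\frac{z-1}{\alpha-1}}g_{k,z}\Big|^2=1+\rho_k^{-\lambda}P_k|g_{k,z}|^2\le1+I_k\rho_k^{-\lambda}.$$
By independence, $\mathbb P|L_z|^2\le J_\alpha$. Minkowski's integral inequality in (6), together with (8), gives the bound on $\mathbb Pw_\tau^2$.

*Bias.* On the closed strip $\alpha/2\le\operatorname{Re}z\le\alpha$ we have $|l_k^z|\le1+l_k^\alpha$. So $|L_z|$ is dominated there by a single $\mathbb P$-integrable function. It follows that $F(z)=\mathbb P(hL_z)$ is bounded and continuous on the strip and holomorphic inside it. Since $L_1=\prod_kl_k$ almost everywhere, $F(1)=\bar h$.

Use Fubini's theorem in (6) and move the contour across the pole at $z=1$. The horizontal segments vanish in the limit because the integrand is $O(|z|^{-2})$. This gives
$$\mathbb P(hw_\tau)=\bar h+\frac1{2\pi i}\int_{\operatorname{Re}z=\alpha}\frac{F(z)\,\tau^{1-z}}{z(1-z)}\,dz. \tag{9}$$

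Fix $z$ with $\operatorname{Re}z=\alpha$. For $k\in D$, let $d\nu_k=\rho_k^{(z-1)/(\alpha-1)}g_{k,z}\,dP_k$. The scalar factor has modulus $\rho_k$, and $\nu_k$ annihilates polynomials of degree below $m$. By (5), Lemma 2 applies to $P_k+\nu_k$ with width $R_k$.

Hold the undamped inputs fixed, and integrate $h$ against the measures $P_k+\nu_k$, $k\in D$, one at a time. Each integration leaves a bounded holomorphic function of the remaining damped inputs. By Lemma 2, it does not increase the supremum over their strips. The final value thus has modulus at most $\|h\|_{\mathbf R}$.

Integrating over the undamped inputs, with $|l_k^z|=l_k^\alpha$, yields
$$|F(z)|\le\|h\|_{\mathbf R}\prod_{k\notin D}I_k\le\|h\|_{\mathbf R}J_\alpha.$$
Insert this in (9) and use (8). $\square$

### E. Proof of Lemma 4

Let $\xi$ have density $2\cos^2(\pi y)$ on $[-1/2,1/2]$. The square root of this density has a weak derivative of $L^2$ norm $\pi$. Hence two translates at distance $t$ have Hellinger affinity at least $1-\pi^2t^2/2\ge1-5t^2$.

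Consider two auxiliary experiments, each with $n$ independent observations
$$\big(\tilde{\mathbf X}_i,\ \pm f(\tilde{\mathbf X}_i)/2+\xi_i\big).$$
Their affinity is at least
$$(1-5\,\mathbb Pf^2)^n\ge e^{-n/(10N)}=(\delta/2)^{1/10}.$$
By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. This sum is therefore at least
$$\tfrac12(\delta/2)^{1/5}>2\delta\qquad(\delta\le1/8). \tag{10}$$

Now partition the range of $X_0$ into $K$ cells of $P_0$-measure $1/K$. Assign an independent copy of $\xi$ to each cell, and let $\Xi(x_0)$ be the resulting random step function. Every realization of $h_\pm=\pm f/2+\Xi$ has $\|h_\pm\|_{\mathbf R}\le1$.

The sample points fall in distinct cells with probability at least $1-n^2/K$. So the law of the data under the random output $h_\pm$ is within $n^2/K$ in total variation of the corresponding auxiliary experiment. Since $Q_0\ll P_0$, the largest $Q_0$-measure of a cell tends to zero as $K\to\infty$. The variable $Q_0\Xi$ is centered and has variance at most this largest measure. Thus $\mathbb Qh_\pm\to\pm\mathbb Qf/2$ in probability.

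Suppose an estimator had error at most $\varepsilon<|\mathbb Qf|/2$ with probability at least $1-\delta$ for every $h$ in the unit ball. Letting $K\to\infty$, its sign would distinguish the two auxiliary experiments with both error probabilities at most $\delta$. This contradicts (10). $\square$

### F. Proof of Lemma 5

By conjugation and by enlarging $C$, we may assume $\omega\ge2$. Let $v_j=\min\{\omega t_j,1\}$. For real $u$, the Cameron–Martin formula gives
$$\mathbb E\,e^{i\omega\Phi(\mathbf Y)}=\mathbb E\Big[e^{i\omega\Phi(\mathbf Y+u\mathbf v)}\exp\Big(-\frac{u\omega W(1/\omega)}\sigma-\frac{u^2\omega}{2\sigma^2}\Big)\Big],$$
where $\mathbf Y$ has the target law. For $|\operatorname{Im}u|<1$ the first factor on the right is holomorphic and bounded by $e^\omega$. So the identity extends to these $u$. Taking $u=i\eta$ with $0<\eta\le1/2$ gives
$$|\mathbb Qe^{i\omega\Phi}|\le e^{\eta^2\omega/(2\sigma^2)}\,\mathbb E\exp\big(-\omega\operatorname{Im}\Phi(\mathbf Y+i\eta\mathbf v)\big). \tag{11}$$

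Put $a_j=e^{Y_j}/\sum_ke^{Y_k}$. The number $\sum_ja_je^{i\eta v_j}$ has modulus at most one and argument in $[0,\eta]$, so its argument is at least its imaginary part. Therefore
$$\operatorname{Im}\Phi(\mathbf Y+i\eta\mathbf v)\ge\sum_ja_j\sin(\eta v_j)\ge\frac\eta2\sum_{j:\,t_j\ge1/\omega}a_j\ge0. \tag{12}$$

Let $j_0$ be the number of monitoring dates before $1/\omega$. The next $j_0$ dates lie in $[1/\omega,2/\omega)$. On the event $E=\{\sup_{t\le2/\omega}|\sigma W(t)|\le1\}$ we have $|Y_j|\le1+|\mu|$ for all $j\le2j_0$. Comparing the two groups of dates shows that, on $E$, the last sum in (12) is at least
$$\theta=\big(1+e^{2+2|\mu|}\big)^{-1}.$$
This also holds if $j_0=0$, when the sum equals one.

The Brownian maximal inequality gives $\Pr(E^c)\le2e^{-\omega/(4\sigma^2)}$. By (11) and (12),
$$|\mathbb Qe^{i\omega\Phi}|\le e^{\eta^2\omega/(2\sigma^2)}\Big(e^{-\theta\eta\omega/2}+2e^{-\omega/(4\sigma^2)}\Big).$$
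With $\eta=\min\{1/2,\theta\sigma^2/2\}$, the right side is at most $e^{-\theta\eta\omega/4}+2e^{-\omega/(8\sigma^2)}$, which does not involve $M$. $\square$
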